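# Differentially Private ADMM Updates without Convexity: m Exact Solves Give the Exponent 1 − 2⁻ᵐ

Claude

*Autonomous unpublished manuscript*

***Abstract*—In differentially private ADMM, each agent releases a noisy solution of a local proximal subproblem. The privacy analysis of PR-ADMM (Ding et al.) asks only for bounded loss gradients, but its noise does not decrease with the number $n$ of local records. We determine how far this can be improved for Lipschitz losses, possibly nonconvex and nonsmooth, when the agent accesses its data only through $m$ exact global solves of proximal subproblems. For fixed $m$ and dimension $d$, with $\epsilon\le1$ and $n\epsilon$ large, the optimal worst-case expected suboptimality of an $\epsilon$-differentially private update is $\Theta((n\epsilon)^{-(1-2^{-m})})$. The same holds under $\rho$-zCDP with $\sqrt\rho$ in place of $\epsilon$. In fixed dimension, $(1+o(1))\log_2\log(n\epsilon)$ solves are necessary and sufficient for error $\mathcal O(1/(n\epsilon))$. Our algorithm randomizes the penalty parameter, the dual variable and the output. It also gives oracle-efficient private empirical risk minimization over any compact domain. Both bounds are polynomial in $d$, and they differ by at most a factor of order $d$ for fixed $m$.**

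***Index Terms*—differential privacy, ADMM, nonconvex optimization, oracle complexity, lower bounds**

## I. Introduction

The alternating direction method of multipliers (ADMM) lets a network of agents train a model without pooling their data. In each round, an agent minimizes its empirical loss plus a quadratic penalty and broadcasts the result. Under differential privacy this message must be randomized. Its accuracy should improve as the agent collects more records.

Zhang and Zhu [1] perturbed the dual variable, and Zhang et al. [2] perturbed the penalty term. Both privacy analyses use convexity. Ding et al. [3] proposed PR-ADMM, which adds Gaussian noise to the exact local solution. They study convex problems, but stress that their privacy analysis requires only bounded gradients. Their sensitivity bound [3, Lemma 5] is independent of the number $n$ of local records. For convex losses it can be divided by $n$ [4]. We ask what is possible under the weaker assumption alone.

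The exponential mechanism [5] has error $\tilde{\mathcal O}(d/(n\epsilon))$ without convexity, but it needs a sampler, whereas an ADMM agent has a minimizer. Reductions from private to non-private minimization are called oracle-efficient. Those in [6] require a small separator set, and those in [7] require public data.

The closest work is by Neel et al. [8], who gave two $(\epsilon,\delta)$-private algorithms for Lipschitz losses. The first makes one call with a normalized linear perturbation on a discrete domain. Its stated error is inversely proportional to the grid spacing, so discretizing a continuous domain gives the rate $(n\epsilon)^{-1/2}$. The second averages polynomially many calls and attains $(n\epsilon)^{-1/2}$ when the losses are convex. We know of no earlier exponent above $1/2$ from such perturbed minimizations for general nonconvex Lipschitz losses on a continuous domain, and of no lower bound in terms of the number of calls.

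In this paper, we find the exact exponent for every number of proximal solves. Our contributions are as follows.

- We show that, without convexity, the sensitivity bound of [3] is attained for every $n$.
- We give an algorithm that makes $m$ exact global solves and has error at most $4\kappa^{1-2^{-m}}$ whenever $\kappa\le1$. Here $\kappa=\mathcal O(d^2/(n\epsilon))$ under $\epsilon$-DP and $\kappa=\mathcal O(d^{3/2}/(n\sqrt\rho))$ under $\rho$-zCDP. The exponent improves on [8] for every $m\ge2$.
- For $\epsilon,\rho\le1$, we prove that every private mechanism that accesses the data only through $m$ solves has error $\Omega(m^{-9}\kappa^{1-2^{-m}})$. Here $\kappa=d/(n\epsilon)$ or $\sqrt d/(n\sqrt\rho)$, respectively, and $\kappa$ must be small enough in terms of $m$. The bound holds even if all intermediate solutions stay secret.

Several ingredients have precedents. Shifting the perturbation toward a lifted copy of the minimizer is the idea of [8], and our Lemma 2 is an infinitesimal version that needs no separation. Random quadratic perturbations appear in [9], where they remove gradient bounds. We also use iterative localization [10], heavy-tailed noise with a varying scale [11], [12], and a packing argument [13]. Similar doubly exponential schedules occur in batched bandits [14].

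Section II states the problem. Section III gives the algorithm and its privacy analysis, and Section IV analyzes its accuracy. Section V proves the lower bound, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, $u_+=\max(u,0)$, and $\Psi$ is the standard normal distribution function.

## II. Problem Setting and Preliminaries

### A. Problem Setting

We identify each record with its loss, an arbitrary $V$-Lipschitz function on $\mathbb R^d$. A dataset $D$ consists of $n$ records, and $f_D$ is their average. The primal update of agent $i$ in [3, Eq. (12)] is the stationarity condition of

$$\min_x\ f_D(x)+\frac\lambda2\|x-v\|^2,\qquad \lambda=2\eta|\mathcal V_i|.$$

Here $\eta$ is the penalty parameter, $\mathcal V_i$ is the set of neighbors, and $v$ is determined by earlier broadcasts. A ridge regularizer can be absorbed into $\lambda$ and $v$.

Move $v$ to the origin, and measure lengths in units of $V/\lambda$ and values in units of $V^2/\lambda$. The records become 1-Lipschitz and the objective becomes

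$$\Phi_D(x)=f_D(x)+\tfrac12\|x\|^2. \tag{1}$$

Every minimizer of $\Phi_D$ lies in the unit ball. In these units, the sensitivity bound $V/(\eta|\mathcal V_i|)$ of [3] equals 2.

**Proposition 1.** *For every $n$, there are datasets differing in one record whose objectives (1) have unique minimizers at distance 2.*

*Proof.* Let $n-1$ records be $-|x_1|$ and the last be $\pm x_1$. The unique minimizer is $(\mp1,0,\dots,0)$. □

Gaussian output perturbation therefore needs variance at least $2/\rho$ for $\rho$-zCDP. Its expected suboptimality at $f_D=0$ is then at least $d/\rho$, however large $n$ is. We allow a much larger class of updates.

**Definition 1 ($m$-solve mechanism).** *A solve takes $a>-1$ and $b\in\mathbb R^d$. It returns a global minimizer $x$ of*

$$\Phi_D(x)+\frac a2\|x\|^2-\langle b,x\rangle, \tag{2}$$

*together with $\Phi_D(x)$. Ties go to the lexicographically least minimizer. An $m$-solve mechanism $\mathcal M$ is a randomized algorithm that accesses $D$ only through $m$ adaptive solves and outputs a point of $\mathbb R^d$. Its error is*

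$$\operatorname{err}(\mathcal M)=\sup_D\big(\mathbb E\,\Phi_D(\mathcal M(D))-\min\Phi_D\big).$$

A solve is an exact ADMM primal step with a freely chosen penalty and dual variable. As in [8], we count solves and do not bound their running time.

### B. Preliminaries

*1) Differential Privacy:* Datasets are neighbors if they differ in one record.

**Definition 2.** *A mechanism is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the order-$\alpha$ Rényi divergence between the output laws is at most $\alpha\rho$.*

We use the following standard facts [15], [16].

- The parameters $\epsilon$ and $\rho$ add under adaptive composition.
- For datasets differing in $k$ records, the KL divergence between output laws is at most $k\epsilon$ under $\epsilon$-DP and at most $k^2\rho$ under $\rho$-zCDP. Under $(\epsilon,\delta)$-DP, the defining inequality holds with parameters $(k\epsilon,ke^{k\epsilon}\delta)$.
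- Suppose that $\mathbb E\varphi(\mathcal M(D'))\le\Psi(\Psi^{-1}(\mathbb E\varphi(\mathcal M(D)))+\mu)$ for all neighbors and all measurable $[0,1]$-valued $\varphi$. This is $\mu$-Gaussian differential privacy, and it implies $\mu^2/2$-zCDP.

*2) Concentration on the Sphere:* If $T$ is $\ell$-Lipschitz on the unit sphere of $\mathbb R^p$, $p\ge3$, and has mean zero under the uniform law, then [17]

$$\mathbb Ee^{hT}\le\exp\Big(\frac{h^2\ell^2}{2(p-2)}\Big)\qquad\text{for all }h\in\mathbb R. \tag{3}$$

## III. Differentially Private Updates with Random Penalties

Each stage of Algorithm 1 solves a subproblem with a random penalty and a random linear term, and then perturbs the solution. The next stage uses a much larger penalty centered at that noisy point, which allows much less output noise.

**Algorithm 1** Private Proximal Update

**Input:** dataset $D$, number of solves $m\ge1$, parameter $\kappa\in(0,1]$.

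1. Set $t=\kappa^{2^{-m}}$, $\tau=\kappa^{1-2^{-m}}$ and $y_0=0$. For $j\ge1$, set
$$r_j=8^{1-j}t^{2^{j-1}-1},\qquad A_j=\frac{2^{-j}\tau}{r_j^2},\qquad\theta_j=\frac{2^{-j}t^{2^{j-1}}}{24}.$$
2. For $j=1,\dots,m$, using fresh independent randomness:
   - Draw $a_j=A_j(1+E_j)$, with $E_j$ standard exponential.
   - Draw $b_j\in\mathbb R^d$ with density proportional to $\exp(-d\|b\|/(A_jr_j))$.
   - Draw $Z_j\in\mathbb R^d$ with density proportional to $(1+\|z\|^2)^{-(d+1)}$.
   - With one solve, compute
   $$x_j\in\arg\min_x\ \Phi_D(x)+\frac{a_j}2\|x-y_{j-1}\|^2-\langle b_j,x-y_{j-1}\rangle.$$
   - Set $y_j=x_j+\theta_j(r_j+\|x_j-y_{j-1}\|)Z_j$.

**Output:** $y_m$.

The parameters satisfy

$$A_jr_j\theta_j=\frac{2^j\kappa}{192},\qquad r_{j+1}=3\cdot2^j\theta_jr_j,\qquad r_1=1,\qquad r_{m+1}=8^{-m}\tau. \tag{4}$$

The noise $Z$ is a scaled multivariate Student variable. It has the law of $\omega/\|\omega'\|$, where $(\omega,\omega')$ is uniform on the unit sphere of $\mathbb R^d\times\mathbb R^{d+2}$. In particular, $\mathbb EZ=0$ and $\mathbb E\|Z\|^2=1$.

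To analyze one stage, we fix $y_{j-1}$, translate it to the origin and drop the index $j$. Put $s(x)=\theta(r+\|x\|)$. We treat both privacy notions at once by letting $(J,L)$ be either of the pairs

$$J(u)=u,\ \ L=5d,\qquad\text{or}\qquad J(u)=u\sqrt{\ln(e/u)},\ \ L=12\sqrt d. \tag{5}$$

In both cases $J$ is concave and increasing on $[0,1]$, and $J(u)\ge u$.

**Lemma 1.** *Let $\varphi:\mathbb R^d\to[0,1]$ be measurable and let $u(x)=\mathbb E\varphi(x+s(x)Z)$. Then, for all $x,x'$,*

$$(u(x)-u(x'))_+\le\frac{2L\|x-x'\|}{s(x)}J(u(x)).$$

*Proof.* First treat $x$ and $s$ as separate variables, and put $u=\mathbb E\varphi(x+sZ)$. Differentiate the density of $x+sZ$ in a direction $(e,e_0)$ with $\|e\|=1$ and $|e_0|\le1$. The derivative of $u$ is $\mathbb E[T\varphi(x+sZ)]/s$, where

$$\begin{aligned}T&=(2d+2)\frac{\langle Z,e\rangle+e_0\|Z\|^2}{1+\|Z\|^2}-e_0d\\&=(2d+2)\big(\langle\omega,e\rangle\|\omega'\|+e_0\|\omega\|^2\big)-e_0d.\end{aligned}$$

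Since $|T|\le2d+3\le5d$, we have $|\mathbb E[T\varphi]|\le5du$.

Also, $T$ has mean zero and is $3(2d+2)$-Lipschitz on the sphere, so (3) gives $\mathbb Ee^{hT}\le e^{36dh^2}$. For $u>0$, Jensen's inequality with weight $\varphi/u$ yields

$$\exp(h\,\mathbb E[T\varphi]/u)\le e^{36dh^2}/u.$$

Optimizing over $h$ gives $|\mathbb E[T\varphi]|\le12u\sqrt{d\ln(1/u)}$.

The function $s(\cdot)$ is 1-Lipschitz. For either pair in (5), it follows that $|u'|\le LJ(u)/s$ almost everywhere along any unit-speed segment.

Now suppose $u(x')<u(x)$. If $\|x-x'\|\ge s(x)/2$, the claim follows from $LJ(u)\ge u$. Otherwise $s\ge s(x)/2$ on the segment from $x$ to $x'$. Integrate the derivative bound from the last point at which $u=u(x)$. Beyond that point $J(u)\le J(u(x))$, which proves the claim. □

The minimizer can jump as the data change. We therefore replace it temporarily by a Gibbs sample. The next lemma, which relies on the random penalty, controls the spread of that sample uniformly in the objective.

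**Lemma 2.** *Let $F$ be continuous and bounded below, and let $\beta>0$. Draw $(a,b)$ as in Algorithm 1. Given $(a,b)$, draw $X,X'$ independently from the density*

$$\pi_{a,b}(x)\propto\exp\Big(-\beta\Big[F(x)+\frac a2\|x\|^2-\langle b,x\rangle\Big]\Big).$$

*Then, almost surely,*

$$\mathbb E\big[\beta\|X-X'\|^2\mid X\big]\le\frac{2d(r+\|X\|)}{Ar}.$$

*Proof.* Let $p$ be the density of $(a,b)$ and $q$ the density of $X$. Fix $x$ with $q(x)<\infty$, and put $\Lambda=d(r+\|x\|)/(Ar)$. For $h>0$ and $a\ge A$,

$$p(a+h,b+hx)\ge e^{-h\Lambda}p(a,b).$$

The shift $(a,b)\mapsto(a+h,b+hx)$ adds $\frac h2\|\cdot-x\|^2$ to the objective, up to a constant. Hence

$$\pi_{a+h,b+hx}(x)=\frac{\pi_{a,b}(x)}{\psi_h(a,b)},\qquad\psi_h(a,b)=\int e^{-\beta h\|x'-x\|^2/2}\pi_{a,b}(x')\,dx'.$$

The shift is a translation that maps $\{a\ge A\}$ into itself. Therefore

$$q(x)\ge e^{-h\Lambda}\int\frac{p(a,b)\pi_{a,b}(x)}{\psi_h(a,b)}\,da\,db,$$

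that is, $\mathbb E[1/\psi_h\mid X=x]\le e^{h\Lambda}$. By Jensen's inequality,

$$\mathbb E\big[e^{-\beta h\|X-X'\|^2/2}\mid X=x\big]=\mathbb E[\psi_h\mid X=x]\ge e^{-h\Lambda}.$$

Subtract both sides from 1, divide by $h$, and let $h\downarrow0$ using monotone convergence. □

**Theorem 1.** *There is an absolute constant $C$ such that, for 1-Lipschitz records and exact solves, the sequence $(y_1,\dots,y_m)$ is both $\epsilon$-DP and $\rho$-zCDP with*

$$\epsilon=\frac{Cd^2}{n\kappa},\qquad\sqrt\rho=\frac{Cd^{3/2}}{n\kappa}.$$

*Proof.* Consider one stage and neighbors $D,D'$. The function $g=f_{D'}-f_D$ is $2/n$-Lipschitz. For $\nu\in[0,1]$, let $X,X'$ be as in Lemma 2 with $F=\Phi_D+\nu g$. Take $u$ from Lemma 1 and put $P(\nu)=\mathbb Eu(X)$. We may assume that $\varphi$ is neither almost everywhere 0 nor almost everywhere 1, so that $0<u<1$.

For fixed $(a,b)$, the derivative of $\mathbb E[u(X)\mid a,b]$ in $\nu$ is

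$$-\frac\beta2\,\mathbb E\big[(g(X)-g(X'))(u(X)-u(X'))\mid a,b\big].$$

We bound its absolute value and average over $(a,b)$. By the symmetry of $X$ and $X'$, Lemmas 1 and 2, and the concavity of $J$, this average is at most

$$\begin{aligned}\frac{2\beta}n\mathbb E\big[\|X-X'\|(u(X)-u(X'))_+\big]&\le\frac{4L}n\mathbb E\Big[\beta\|X-X'\|^2\frac{J(u(X))}{s(X)}\Big]\\&\le\frac{8Ld}{nAr\theta}\,\mathbb EJ(u(X))\\&\le\frac{8Ld}{nAr\theta}\,J(P(\nu)).\end{aligned}$$

By Fubini's theorem and (4), $P$ is absolutely continuous, and almost everywhere

$$|P'|\le\mu_jJ(P),\qquad\mu_j=\frac{1536\,Ld}{2^jn\kappa}. \tag{6}$$

For the first pair in (5), this gives $|\ln P(1)-\ln P(0)|\le\mu_j$.

For the second pair, apply (6) also to $1-\varphi$ to get $|P'|\le\mu_jJ(\min(P,1-P))$. The function $\Psi'(\Psi^{-1}(P))$ is continuous and positive on $(0,1)$, symmetric about $1/2$, and asymptotic to $P\sqrt{2\ln(1/P)}$ at zero. Hence $J(\min(P,1-P))\le C_0\Psi'(\Psi^{-1}(P))$ for an absolute constant $C_0$, and

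$$|\Psi^{-1}(P(1))-\Psi^{-1}(P(0))|\le C_0\mu_j.$$

Both bounds are independent of $\beta$, so we let $\beta\to\infty$. For each $a$, the minimum of the perturbed objective is a finite concave function of $b$, and the negative of every minimizer is a supergradient. The minimizer is thus unique for almost every $b$, and $\pi_{a,b}$ then converges weakly to the point mass at it. Since $u$ is bounded and continuous, $P(0)$ and $P(1)$ converge to $\mathbb E\varphi(y_j)$ under $D$ and $D'$, respectively.

Stage $j$ is therefore $\mu_j$-DP with $L=5d$, and $(C_0\mu_j)^2/2$-zCDP with $L=12\sqrt d$. It depends on earlier stages only through $y_{j-1}$, so composition completes the proof. □

## IV. Accuracy Analysis

**Theorem 2.** *For every dataset of 1-Lipschitz records, Algorithm 1 satisfies*

$$\mathbb E\Phi_D(y_m)-\min\Phi_D\le4\kappa^{1-2^{-m}}.$$

*Proof.* Let $x_0$ minimize $\Phi_D$. We show by induction that

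$$\mathbb E\Phi_D(x_j)-\min\Phi_D\le3\tau(1-2^{-j}),\qquad\mathbb E\|y_j-x_j\|^2\le r_{j+1}^2. \tag{7}$$

For $j=0$, this follows from $\|x_0\|\le1$.

At stage $j$, compare the perturbed objective at $x_j$ and at $x_{j-1}$. Using $a_j\ge A_j$ and $\langle b_j,w\rangle\le\|b_j\|^2/A_j+A_j\|w\|^2/4$, we obtain

$$\begin{aligned}\Phi_D(x_j)+\frac{A_j}4\|x_j-y_{j-1}\|^2\le{}&\Phi_D(x_{j-1})+\frac{a_j}2\|x_{j-1}-y_{j-1}\|^2\\&-\langle b_j,x_{j-1}-y_{j-1}\rangle+\frac{\|b_j\|^2}{A_j}.\end{aligned}$$

The pair $(a_j,b_j)$ is independent of the past, with $\mathbb Ea_j=2A_j$, $\mathbb Eb_j=0$ and $\mathbb E\|b_j\|^2=(1+1/d)A_j^2r_j^2$. The right side thus has expectation at most

$$\mathbb E\Phi_D(x_{j-1})+3A_jr_j^2=\mathbb E\Phi_D(x_{j-1})+3\cdot2^{-j}\tau.$$

This proves the first part of (7). It also gives $\mathbb E\|x_j-y_{j-1}\|^2\le12\tau/A_j=12\cdot2^jr_j^2$. Consequently,

$$\big(\mathbb E\|y_j-x_j\|^2\big)^{1/2}\le\theta_jr_j\big(1+\sqrt{12\cdot2^j}\big)\le3\cdot2^j\theta_jr_j=r_{j+1},$$

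which is the second part.

Finally, $f_D$ is 1-Lipschitz and $y_m-x_m$ has mean zero given $x_m$. Hence

$$\mathbb E\Phi_D(y_m)-\mathbb E\Phi_D(x_m)\le r_{m+1}+\tfrac12r_{m+1}^2\le\tau.\qquad\square$$

The same method applies to constrained empirical risk minimization, the problem studied in [8].

**Corollary 1.** *Let $\mathcal X$ be a nonempty compact subset of the unit ball, and let the records be 1-Lipschitz on $\mathcal X$. Run Algorithm 1 with $f_D$ in place of $\Phi_D$, minimizing exactly over $\mathcal X$, and output a point of $\mathcal X$ nearest to $y_m$. Then Theorem 1 holds, and the expected excess empirical risk is at most $4\kappa^{1-2^{-m}}$.*

*Proof.* Take the Gibbs densities with respect to a probability measure whose support is $\mathcal X$. The proofs of Lemma 2, Theorem 1 and (7) are unchanged. The output is within $2\|y_m-x_m\|$ of $x_m$, which costs at most $2r_{m+1}\le\tau$ in expectation. □

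**Remark 1.** *Algorithm 1 can replace the perturbed primal update of PR-ADMM in any round whose zCDP budget $\rho$ gives $\kappa\le1$. The total zCDP budget is unchanged.*

*If $f_D$ happens to be convex, one solve also approximates the exact update $x_0$ in distance. For $m=1$, strong convexity gives $\|x_1-x_0\|\le\|a_1x_0-b_1\|$, so*

$$\mathbb E\|y_1-x_0\|^2\le7A_1^2+r_2^2\le2\kappa=\mathcal O\big(d^{3/2}/(n\sqrt\rho)\big).$$

*The corresponding quantity in [3] is $2d/\rho$.*

## V. Lower Bound

We now show that the exponent in Theorem 2 cannot be improved. Auxiliary symbols in this section are defined afresh.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $1\le k\le n$ be an integer with $(k/n)^{2^{-m}}\le c_0m^{-5}$. Suppose that the output of an $m$-solve mechanism $\mathcal M$ satisfies one of the following:*

- *$\epsilon$-DP with $k\epsilon\le d$;*
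- *$\rho$-zCDP with $k^2\rho\le d$;*
- *$(\epsilon,\delta)$-DP with $k\epsilon\le1$ and $k\delta\le1/10$.*

*Then*

$$\operatorname{err}(\mathcal M)\ge c_0m^{-9}(k/n)^{1-2^{-m}}.$$

We first build a random function of one variable with wells nested at $m+1$ scales. A solve with a large penalty searches too locally to find a new well. A solve with a small penalty may find one, but only in a subcell selected by $k$ of the records. Avoiding all selected subcells therefore costs one solve per scale.

**Parameters** Set $M=14m+1$, $Q=720m^3$, and

$$\gamma=\frac k{4mn},\qquad t=\Big(\frac{k/n}{25mM^2Q}\Big)^{2^{-m}},\qquad H=\frac{t^{2^m-1}}{32Q}.$$

Then $\gamma=200tHM^2Q^2$. For $c_0$ small enough, the hypothesis gives $t\le1/(10M^2Q)$.

Let $w_0=1/4$, and let $w_{j+1}$ be the largest integer power of two not exceeding $8tw_j^2$. Since $4tw_{j+1}\ge(4tw_j)^2$, we have $w_m\ge8QH$. The upper bound on $w_{j+1}$ gives

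$$Mw_{j+1}\le\frac{w_j}4,\qquad H\Big(\frac{MQw_{j+1}}{w_j}\Big)^2\le\frac{\gamma w_{j+1}}{25},\qquad\gamma Mw_1\le H. \tag{8}$$

**Random wells** For $0\le j\le m$, a *level-$j$ cell* is an interval $[iw_j,(i+1)w_j)\subseteq[0,1/4)$ with $i$ an integer. For every cell $I$, independently draw $z_I$ uniformly from its middle third. Write $z_j(x)=z_I$ when $I$ is the level-$j$ cell containing $x$. Define

$$U(x)=Q^2\sum_{j=0}^m\Big(\frac{x-z_j(x)}{w_j}\Big)^2\quad\text{on }[0,1/4),$$

and $U=\infty$ elsewhere. Put $B=H\min(1,U)$ and $W=\{U\le1\}$.

A point $x\in W$ is within $w_j/Q$ of $z_j(x)$, and so at least $w_j/4$ from the ends of its level-$j$ cell. Thus $B=H$ near all cell boundaries, and $B$ is continuous. Where $U<1$, we have $|B'|\le2HQ\sum_jw_j^{-1}\le4HQ/w_m\le1/2$. Hence $B$ is $1/2$-Lipschitz.

**Selected cells** For $\sigma\in\mathbb Z_M$, let $F_j$ be the union of the intervals $[iw_j,(i+1)w_j)$ over all integers $i\equiv\sigma\pmod M$. We call these intervals *selected*. Put

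$$F^\sigma=\bigcup_{j=1}^mF_j,\qquad g(x)=\gamma\sum_{j=1}^m\operatorname{dist}(x,F_j).$$

The function $g$ is $m\gamma$-Lipschitz, and $0\le g\le\gamma Mw_1\le H$. Since $M$ is odd, $\operatorname{dist}(\cdot,F_j)$ is affine on every level-$j$ cell.

**Datasets** Let $\bar x$ be the projection of $x$ onto $[0,1/4]$. The *reference dataset* has $n$ copies of $B(x)-\bar x^2/2$. The *marked dataset* is obtained by adding $(n/k)g$ to $k$ of these records. All records are 1-Lipschitz. The marked objective is

$$\Phi(x)=\tfrac12(x^2-\bar x^2)+B(x)+g(x).$$

It is nonnegative, equals $B+g\le2H$ on $[0,1/4]$, and is at least $H$ outside $W$.

**Lemma 3.** *Every level-$j$ cell contains a point $x$ at which*

$$R_j(x):=HQ^2\sum_{i=j}^m\Big(\frac{x-z_i(x)}{w_i}\Big)^2+\gamma\sum_{i=j+1}^m\operatorname{dist}(x,F_i)\le\frac{2\gamma w_{j+1}}{25}.$$

*In particular, $\min\Phi\le H/10$.*

*Proof.* Start from the given cell. From a cell $I$ of level $i<m$, pass to a selected level-$(i+1)$ cell lying entirely within distance $Mw_{i+1}$ of $z_I$. By (8), it is contained in $I$. At level $m$, take $x=z_I$.

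All distance terms then vanish. By (8), the quadratic term of level $i$ is at most $\gamma w_{i+1}/25$, and these bounds decrease geometrically. The last claim follows from $\Phi\le R_0$ on $[0,1/4)$ and $\gamma w_1\le H$. □

Say that a solve *hits* a cell $I$ if its answer lies in $W\cap I$. Call a solve $(a,b)$ *fine at level $j$* if $a\ge4HQ^2/w_j^2$, and *coarse at level $j$* otherwise. Its *center* is the projection of $b/a$ onto $[0,1/4]$ if $a>0$, and is 0 otherwise.

**Lemma 4.** *Suppose that a solve on $\Phi$, with answer $x$ and center $c$, hits a level-$j$ cell $I$.*

*(i) If it is fine at level $j$, then $|c-z_I|\le2w_j/Q$.*

*(ii) If it is coarse at level $j$ and $j<m$, then $x\in F_{j+1}$.*

*Proof.* (i) Since $c$ is a projection, $(x-b/a)^2\ge(x-c)^2+(c-b/a)^2$. Comparing (2) at $x$ and $c$ gives $\frac a2(x-c)^2\le\Phi(c)\le2H$. Thus $|x-c|\le w_j/Q$. Also $|x-z_I|\le w_j/Q$, because $x\in W$.

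(ii) On $I$, the objective (2) is at most

$$P(\cdot)+\gamma\operatorname{dist}(\cdot,F_{j+1})+R_{j+1}(\cdot),$$

with equality on $W$. Here $P$ collects the two query terms and all terms of $HU+g$ of level at most $j$. It is a polynomial of degree at most two on $I$. Its quadratic coefficient is

$$\frac a2+HQ^2\sum_{i\le j}w_i^{-2}\le\frac{4HQ^2}{w_j^2}.$$

Suppose $x\notin F_{j+1}$. Since $x\in W$, we have $\operatorname{dist}(x,F_{j+1})\ge w_{j+1}/4$. The nearest selected level-$(j+1)$ cells on the two sides of $x$ lie entirely within $Mw_{j+1}\le w_j/4$ of $x$, and hence inside $I$. By Lemma 3, they contain points $x_-<x<x_+$ with $R_{j+1}(x_\pm)\le\gamma w_{j+1}/25$. The minimality of $x$ gives

$$P(x)+\frac{\gamma w_{j+1}}4\le P(x_\pm)+\frac{\gamma w_{j+1}}{25}.$$

Average these two inequalities with the weights that express $x$ as a convex combination of $x_-$ and $x_+$. By (8), the average of $P(x_\pm)$ exceeds $P(x)$ by at most

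$$\frac{4HQ^2}{w_j^2}(x-x_-)(x_+-x)\le\frac{4\gamma w_{j+1}}{25}.$$

We obtain $1/4\le1/5$, a contradiction. □

**Lemma 5.** *Fix $\sigma$ and a deterministic procedure that makes $m$ solves on $\Phi$ and outputs $y$. Over the random points $z_I$,*

$$\Pr[y\in W\setminus F^\sigma]\le1/10.$$

*Proof.* Regard the output as solve number $m+1$, with answer and center $y$, and declare it fine at every level. Lemma 4(i) holds for it as well. Let $\mathcal B$ be the event that, for some cell, the first solve to hit it is fine at that cell's level.

We first bound $\Pr[\mathcal B]$. Fix a level $j$ and a time $q\le m+1$. For a level-$j$ cell $I$, consider the run in which $B$ is replaced by $H$ on $I$. This is a valid instance that does not depend on $z_I$. Let $c_q^I$ be the center of its $q$-th solve.

The replacement only raises the objective, and only on $W\cap I$. A least minimizer outside $W\cap I$ therefore remains the least minimizer, with the same value. So if the real run has not hit $I$ before time $q$, its $q$-th center equals $c_q^I$.

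Suppose the first hit of $I$ occurs at time $q$ and is fine. Lemma 4(i) then gives $|c_q^I-z_I|\le2w_j/Q$. Since $z_I$ is independent of $c_q^I$ and uniform on the middle third of $I$, this has probability at most $(12/Q)\Pr[c_q^I\in I]$.

Before time $q$, the real run hits at most $q-1$ cells of level $j$. For all other cells of that level, $c_q^I$ is one and the same point. Hence $\sum_I\mathbf 1\{c_q^I\in I\}\le q$. Summing over cells, times and levels gives

$$\Pr[\mathcal B]\le\frac{12}Q(m+1)\sum_{q=1}^{m+1}q\le\frac{72m^3}Q=\frac1{10}.$$

Now suppose that $\mathcal B$ fails and $y\in W\setminus F^\sigma$. Let $I_j$ be the level-$j$ cell containing $y$, and let $q_j$ be the time of its first hit. The cells are nested, so $q_0\le\dots\le q_m$. Each of these first hits is coarse at the corresponding level, so $q_m\le m$.

For $j<m$, Lemma 4(ii) places the answer at time $q_j$ in $F_{j+1}$. This set is disjoint from $I_{j+1}$, because $y\notin F^\sigma$. Thus $1\le q_0<q_1<\dots<q_m\le m$, which is impossible. □

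*Proof of Theorem 3.* Take $d$ independent copies of the construction, with $\sigma_1,\dots,\sigma_d$ independent and uniform in $\mathbb Z_M$. Mark the same $k$ record positions in every copy. Combine corresponding records $\ell_1,\dots,\ell_d$ into the 1-Lipschitz record

$$x\mapsto\frac1d\sum_{l=1}^d\ell_l(\sqrt d\,x_l).$$

The reference and marked datasets still differ in $k$ records. The marked objective is $\frac1d\sum_l\Phi_l(\sqrt d\,x_l)$, and each solve splits into one solve per coordinate.

Let $y$ be $\sqrt d$ times the output of $\mathcal M$, and put

$$Y=\#\{l:y_l\in F^{\sigma_l}\}.$$

Suppose that $\operatorname{err}(\mathcal M)\le H/20$, and run $\mathcal M$ on the marked dataset. By Lemma 3, each coordinate with $y_l\notin W_l$ contributes at least $H/(2d)$ to the suboptimality. The expected number of such coordinates is therefore at most $d/10$. Lemma 5 applies to each coordinate once we fix $\sigma$, the other copies and the coins of $\mathcal M$. Hence

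$$\mathbb EY\ge0.8d. \tag{9}$$

Let $\mathbb E_0$ denote expectation when $\mathcal M$ is run on the reference dataset. Then $y$ is independent of $\sigma$. Each real number belongs to $F^{\sigma_l}$ for at most $m$ values of $\sigma_l$, so

$$\mathbb E_0Y\le d/14,\qquad\ln\mathbb E_0e^{2Y}\le e^2d/14<0.53d.$$

Under either of the first two privacy assumptions, the KL divergence of the marked law of $(\sigma,(z_I),y)$ from the reference law is at most $d$. The Donsker–Varadhan inequality gives

$$2\,\mathbb EY\le d+\ln\mathbb E_0e^{2Y}<1.53d.$$

Under the third assumption, group privacy applied to $Y/d\in[0,1]$ gives $\mathbb EY/d\le e/14+e/10<0.5$. Each case contradicts (9). Therefore

$$\operatorname{err}(\mathcal M)>\frac H{20}\ge\frac{(k/n)^{1-2^{-m}}}{16000\,mM^2Q^2}\ge c_0m^{-9}(k/n)^{1-2^{-m}}.\qquad\square$$

**Corollary 2.** *Fix $d$, let $\epsilon\le1$, and let $n\epsilon\to\infty$.*

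*(i) For fixed $m$, the optimal error of an $\epsilon$-DP $m$-solve mechanism is $\Theta((n\epsilon)^{-(1-2^{-m})})$.*

*(ii) For error $\mathcal O(1/(n\epsilon))$, $(1+o(1))\log_2\log(n\epsilon)$ solves are necessary and sufficient.*

*Both statements also hold under $(\epsilon,\delta)$-DP with $\delta\le\epsilon/10$, and under $\rho$-zCDP with $\epsilon=\sqrt\rho$.*

*Proof.* Use Theorems 1 and 2 with $\kappa=Cd^2/(n\epsilon)$, and Theorem 3 with $k=\lfloor1/\epsilon\rfloor$. This proves (i).

For (ii), the choice $m=\lceil\log_2\log_2(1/\kappa)\rceil$ gives error at most $8\kappa$. Conversely, put $\ell=\ln(n/k)$ and $m=\lfloor\log_2(\ell/\ln\ell)\rfloor$. Then $(k/n)^{2^{-m}}\le1/\ell$, so Theorem 3 applies for large $\ell$. Any mechanism with at most $m$ solves has error at least $c_0m^{-9}\ell\,k/n$, and $m^{-9}\ell\to\infty$. □

## VI. Conclusion

When the losses are only assumed to be Lipschitz, the sensitivity bound of PR-ADMM is exact, yet a different private update has error that vanishes as $n$ grows. With $m$ exact proximal solves in fixed dimension, the best exponent in $n\epsilon$ is $1-2^{-m}$.

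These results concern the local update and require exact global minimization. We make no convergence claim for the nonconvex network iteration, and the lower bound does not cover algorithms that inspect individual records. The optimal dependence on $d$ remains open.
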